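# Optimal Orthogonal Data Poisoning of LQR Design with Nonuniform State Weights Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how well stealthy data poisoning attacks on controller design can be optimized. Tsuboi, Sasahara, Takaki, and Ishii parameterized the affine sensor attacks that preserve a residual-based anomaly score by the orthogonal group, and searched this group by gradient ascent. We study their problem for LQR design from noise-free data, with an isotropic score and no prior knowledge. Fix any efficiently computable family of positive diagonal state weights that are not multiples of the identity. We prove that it is NP-hard to distinguish $n$-state plants on which every such attack leaves the closed-loop spectral radius at most $2^{-n^{1/2-\varepsilon}}$ from those on which some attack raises it to at least $2^{n^{1/2-\varepsilon}}$. A polynomial gap remains hard with a single input. If the weight is a multiple of the identity and the nominal gain is given, the optimum can instead be compared with any threshold in polynomially many arithmetic operations. The hardness proof shows that the attack objective can reproduce any homogeneous polynomial given by an algebraic branching program.

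## I. Introduction

A linear quadratic regulator (LQR) can be computed from one sufficiently rich trajectory of an unknown plant [2]. An attacker who alters that trajectory therefore influences the controller. Such data poisoning attacks and their detectability have been studied in [3], [4]. If the attacker can read the whole input and state record and rewrite the states freely, a destabilizing attack can be written down explicitly [5].

Tsuboi et al. [1] considered an attacker who must preserve a Mahalanobis anomaly score on all data. Under assumptions on the designer's prior knowledge, they proved that the admissible affine attacks are constant weighted orthogonal transformations. They then maximized the closed-loop spectral radius by a Riemannian gradient method, and listed better optimization over the orthogonal group as future work. This question also concerns the defender, since the failure of a local search does not show that a plant is safe.

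Existing complexity results do not answer it. Maximizing general polynomials of low degree over orthogonal groups and Stiefel manifolds is NP-hard [6], [7], but the attack objective is prescribed by a Riccati equation. The classical hardness results in robust stability use many independent uncertain parameters [8], [9]. The attacker here controls a single full real matrix, and for one full real block the stability radius has a computable formula [10]. Circuits have recently been embedded in LQR problems of exponential dimension [11], whereas our plants are given explicitly. We know of no earlier complexity lower bound for the problem of [1].

Our aim is to determine what an efficient attack optimizer can guarantee. We consider LQR design from noise-free data, an isotropic score, and no prior knowledge. The state weights are diagonal and efficiently computable. We call a weight *uniform* if it is a multiple of the identity.

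We make three contributions. First, for nonuniform weights, such as $\operatorname{diag}(1.001,1,\ldots,1)$, it is NP-hard to distinguish an optimal spectral radius of at most $2^{-n^{1/2-\varepsilon}}$ from one of at least $2^{n^{1/2-\varepsilon}}$. For single-input plants, the same holds with $n^{-c}$ and $n^c$ for a constant $c>0$. Second, for such weights, we construct plants whose attack objective approximates a prescribed polynomial. This also gives an unconditional example in which continuous ascent from a random start almost always fails. Third, for uniform weights, the threshold problem takes polynomially many arithmetic operations once the nominal gain is known. The weights in the experiments of [1] are uniform.

Section II states the problem, and Section III proves the lower bounds. Section IV examines the roles of the weight and of the scaling of the plant. Section V gives the example, and Section VI concludes.

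*Notation:* We write $\rho$ for the spectral radius, $\mathrm O(n)$ for the orthogonal group, and $e_i$ for the standard basis vectors. Vector norms are Euclidean, and matrix norms are spectral unless marked otherwise. For a form (homogeneous polynomial) $P$, let $\|P\|:=\max_{|v|=1}|P(v)|$. Vectors and matrices with fewer than $n$ rows are padded with zero rows when needed.

## II. Controller Design and Stealthy Attacks

### A. Controller Design

The plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$
The data $D=(X,Z,U)$ have columns $x_t$, $x_{t+1}$, and $u_t$, respectively, for $0\le t<T$.

**Assumption 1 (Exact LQR Design).** The data are noise-free, and $[X^\top\ U^\top]^\top$ has full row rank. The designer returns the gain minimizing $\sum_{t\ge0}(x_t^\top Qx_t+|u_t|^2)$, where $Q\succ0$, for the unique system consistent with the data it receives.

This covers both least-squares identification followed by Riccati design and the direct semidefinite program of [2].

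### B. Anomaly Score and Attack Problem

With covariance $\Sigma=I$ and no prior knowledge, the score of [1] is
$$S(D)=\min_{A_c,B_c}\|Z-A_cX-B_cU\|_{\mathrm F}^2 .$$
By [1, Theorem 1], a time-varying affine transformation of the states preserves $S$ for all finite data if and only if it is $\widetilde x_t=\Theta x_t$ for a constant $\Theta\in\mathrm O(n)$.

The poisoned data are consistent with $(\Theta A\Theta^\top,\Theta B)$. Put
$$Y:=\Theta^\top Q\Theta ,$$
and let $K_\Theta$ be the LQR gain of $(A,B)$ for the state weight $Y$. A change of coordinates shows that the designer returns $K_\Theta\Theta^\top$. The attack problem of [1] is thus
$$\Phi^\star:=\max_{\Theta\in\mathrm O(n)}\Phi(\Theta),\qquad \Phi(\Theta):=\rho(A+BK_\Theta\Theta^\top). \tag{1}$$
An instance consists of rational $A$, $B$, and $D$, written in binary.

**Remark 1.** For a general covariance $\Sigma$, whitening the states gives (1) with the weight $\Sigma^{1/2}Q\Sigma^{1/2}$. The nonuniform case therefore includes $Q=I$ with $\Sigma=\operatorname{diag}(4,1,\ldots,1)$.

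## III. Limits of Attack Optimization

We fix the designer's weight in every dimension in advance.

**Assumption 2 (Nonuniform Weights).** For each $n\ge2$, the weight $Q=Q_n$ is rational, diagonal, positive definite, and not a multiple of $I$. It is computable in time polynomial in $n$.

Our main result is the following.

**Theorem 1 (Hardness of Attack Design).** *Under Assumptions 1 and 2, the following problems are NP-hard, even when $A$ is nilpotent and $(A,B)$ is reachable.*

1. *For any fixed $\varepsilon\in(0,1/2)$, distinguishing*
$$\Phi^\star\le 2^{-n^{1/2-\varepsilon}}\qquad\text{from}\qquad \Phi^\star\ge 2^{\,n^{1/2-\varepsilon}} .$$
2. *For $m=1$ and an absolute constant $c>0$, distinguishing $\Phi^\star\le n^{-c}$ from $\Phi^\star\ge n^{c}$.*

We derive it by realizing forms as attack objectives. The forms are given in one of two ways, with their degree $k\ge2$ written in unary.

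**Definition 1 (Branching Programs and Power Sums).** A *branching program* [12] has vertices $1,\ldots,V$ and edges $j=1,\ldots,J$. Edge $j$ goes from $t(j)$ to $s(j)>t(j)$ and carries a vector $a_j\in\mathbb Q^d$. Its form of degree $k$ is the sum, over all paths with $k$ edges from $1$ to $V$, of the product of the factors $a_j^\top v$ along the path. A *power sum* is a form $\sum_{j=1}^Jw_j(a_j^\top v)^k$ with $w_j\in\mathbb Q$ and $a_j\in\mathbb Q^d$.

Once $n\ge d+3$ is fixed, we number the coordinates so that $Q_{22}$ and $Q_{33}$ are the largest and smallest diagonal entries of $Q$. Define
$$r:=\frac{Q_{22}-Q_{33}}2>0,\qquad v(\Theta):=\frac1r\,(Y_{12},\ldots,Y_{1,d+1})^\top .$$
For $a\in\mathbb R^d$, let $\hat a:=r^{-1}(0,a^\top)^\top$. Then
$$e_1^\top Y\hat a=a^\top v(\Theta). \tag{2}$$

**Theorem 2 (Realization of Forms).** *Let Assumption 2 hold. Given a rational $\delta\in(0,1)$ and a form $P$ as in Definition 1, one can construct in polynomial time a reachable pair $(A,B)$ with nilpotent $A$, and data as in Assumption 1, such that*
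$$\Big|\Phi(\Theta)-\big|\Theta_{1n}P(v(\Theta))\big|\Big|\le\delta\qquad\text{for all }\Theta\in\mathrm O(n). \tag{3}$$
*In particular, $\big|\Phi^\star-\|P\|\big|\le\delta$. For a branching program, $n=4k(V+1)(d+1)+1$. For a power sum, $m=1$ and $n$ is polynomial in $d$, $k$, and $J$.*

The proof uses three lemmas and several small parameters. For such a parameter $\mu$, the symbol $O(\mu^a)$ denotes a quantity of norm at most $C\mu^a$ for all $\Theta$ and all $0<\mu\le1/C$. Here $\log C$ is bounded by a fixed polynomial in the dimensions and in the encoding length of the data chosen before $\mu$. An error $O(\mu)$ can therefore be made exponentially small with a parameter of polynomial bit length.

We also use the following consequence of Elsner's bound [13] for $n\times n$ matrices:
$$|\rho(M)-\rho(M')|\le(\|M\|+\|M'\|)^{1-1/n}\|M-M'\|^{1/n}. \tag{4}$$

**Lemma 1 (Range of the Attack Variables).** *We have $|v(\Theta)|\le1$. For every unit vector $v\in\mathbb R^d$, each component of $\mathrm O(n)$ contains a matrix $\Theta$ with $v(\Theta)=v$ and $\Theta_{1n}=1$.*

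*Proof.* Let $c_0:=(Q_{22}+Q_{33})/2$. The first claim follows from $\|Y-c_0I\|=r$. For the second, let $\Theta$ send the orthonormal vectors $e_1$, $r\hat v$, $e_n$ to $(e_2+e_3)/\sqrt2$, $(e_2-e_3)/\sqrt2$, $e_1$. Then $\Theta_{1n}=1$ and $Ye_1=c_0e_1+r^2\hat v$, so $v(\Theta)=v$. Since $n\ge4$, either determinant is possible. ∎

The next lemma isolates one high-order term in an expansion of the LQR gain. The attacker can route any state to any sensor, so the gain must also be negligible on all auxiliary states. A periodic scaling of a delay line achieves both goals.

Let $G_0^+,\ldots,G_V^+$ and $G_1^-,\ldots,G_V^-$ belong to $\mathbb Q^{(d+1)\times m}$, and let $h_1,\ldots,h_V\in\mathbb Q^{d+1}$. These sequences are zero at all other indices. Define
$$\gamma(\Theta):=\sum (G_{s_0}^+)^\top Y\;G_{t_1}^-(G_{s_1}^+)^\top Y\cdots G_{t_{k-1}}^-(G_{s_{k-1}}^+)^\top Y\;h_{\tau_k}\in\mathbb R^m . \tag{5}$$
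The sum is over all indices $s_a,t_a$ for which the numbers
$$\tau_1:=s_0,\qquad \tau_{a+1}:=\tau_a-t_a+s_a$$
satisfy $\tau_a\ge t_a$ for $1\le a<k$.

Put $N:=4k$ and $L:=N(V+1)$. We interleave the sequences by setting
$$G_{Ns+1}:=G_s^+,\qquad G_{Ns-1}:=G_s^-,\qquad H_{Ns+2k-1}:=h_s .$$
All other $G_t$ and $H_t$ are zero. In particular, both vanish for $t>L$.

**Lemma 2 (Scaled Delay Line).** *Let $n=L(d+1)+1$. For rational $\mu>0$, one can construct in polynomial time a strictly upper triangular $A$ and a matrix $B$ such that, coefficient by coefficient,*
$$\det(zI-A-BK_\Theta\Theta^\top)=z^n-(-1)^k\sum_{t=1}^{L}(\Theta e_n)^\top G_t\gamma(\Theta)\,z^{n-t}+O(\mu). \tag{6}$$

*Proof.* *(i) The plant:* Let $\langle t\rangle\le2k$ be the distance from $t$ to $N\mathbb Z$. This function is even and subadditive. Put $\nu_0:=0$ and $\nu_j:=2\langle j\rangle+1$ for $j\ge1$.

Take blocks $\xi_0,\ldots,\xi_{L-1}\in\mathbb R^{d+1}$ and a scalar $\zeta$. With $\xi_L:=0$, let their values at the next step be
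$$\xi_j^{\rm next}=\xi_{j+1}+\mu^2G_{j+1}u+H_{j+1}\zeta,\qquad \zeta^{\rm next}=0 .$$
Let $(A,B)$ describe this system in the coordinates
$$x=(\mu^{\nu_0}\xi_0,\ldots,\mu^{\nu_{L-1}}\xi_{L-1},\ \mu^{4k}\zeta).$$
Then $A$ is strictly upper triangular.

For $t\ge1$, block $j$ of $M_t:=A^{t-1}B$ is $\mu^{2+\nu_j}G_{t+j}$, and block $j$ of $A^te_n$ is $\mu^{\nu_j-4k}H_{t+j}$. The last row of both is zero. If $G_{t+j}\ne0$, then $\langle t+j\rangle=1$, and so $\langle j\rangle\ge\langle t\rangle-1$. Hence
$$M_t=\mu^{2\max\{1,\langle t\rangle\}}\big(G_t+O(\mu)\big),\qquad \mu^{-2}M_t=G_t+O(\mu). \tag{7}$$

*(ii) Expansion of the gain:* On square-summable sequences, define $(\mathcal Mu)_t:=\sum_{\sigma=0}^{t-1}M_{t-\sigma}u_\sigma$ for $t\ge1$, and let $Y$ act at each time separately. The states after an initial state $x$ form the sequence $(A^tx)_{t\ge1}+\mathcal Mu$. Minimizing the quadratic cost over $u$ gives
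$$K_\Theta x=-\Big[(I+\mathcal M^*Y\mathcal M)^{-1}\mathcal M^*Y\,(A^tx)_{t\ge1}\Big]_0 , \tag{8}$$
where $[\cdot]_0$ selects the input at time zero. Since $\mathcal M=O(\mu^2)$, the Neumann series converges. Thus $K_\Theta=\sum_{t=1}^LF_tA^t$, where
$$F_t=\sum_{i\ge0}(-1)^{i+1}\sum M_{p_0}^\top Y\;M_{q_1}M_{p_1}^\top Y\cdots M_{q_i}M_{p_i}^\top Y . \tag{9}$$
The inner sum is over indices in $\{1,\ldots,L\}$ satisfying
$$\sigma_a:=\sum_{b=1}^a(p_{b-1}-q_b)\ge0\quad(0\le a\le i),\qquad \sigma_i+p_i=t .$$

*(iii) Leading terms:* There are at most $L^{2i+1}$ products for each $i$. Those with $i\ge k$ are therefore bounded by a geometric series with sum $O(\mu^{4k+2})$.

Consider a product with $i<k$. By (7), it equals $\mu^E(\Pi+O(\mu))$, where $\Pi$ is the same product with each $M$ replaced by $G$. The exponent $E$ is the sum of the exponents in (7). Since $t$ is a signed sum of the $2i+1$ indices, $E\ge2\langle t\rangle$. Consequently,
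$$F_t=O(\mu^{2\langle t\rangle}). \tag{10}$$

Now suppose that $t\equiv2k-1\pmod N$. A product is $O(\mu^{4k-1})$ unless $E=4k-2$ and $\Pi\ne0$. If $\Pi\neq0$, all indices are congruent to $\pm1$ and $E=4i+2$. We must therefore have $i=k-1$.

A sum of $2k-1$ signs is congruent to $2k-1$ modulo $4k$ only if all signs are positive. Hence $p_a=Ns_a+1$ and $q_a=Nt_a-1$ for some $s_a,t_a$. This gives
$$\sigma_a=N(\tau_a-t_a)+2a\quad(1\le a<k),\qquad t=N\tau_k+2k-1 .$$
Since $0<2a<N$, the condition $\sigma_a\ge0$ is equivalent to $\tau_a\ge t_a$. Comparison with (5) yields
$$\sum_tF_tH_t=(-1)^k\mu^{4k-2}\big(\gamma(\Theta)+O(\mu)\big). \tag{11}$$

*(iv) Columns of the gain:* Let $x$ be a unit vector in block $j$. Then $|A^tx|=\mu^{\nu_{j-t}-\nu_j}$ for $1\le t\le j$, and $A^tx=0$ for $t>j$. By (10), each nonzero term of $\mu^2K_\Theta x$ has exponent at least
$$2+2\langle t\rangle+2\langle j-t\rangle-(2\langle j\rangle+1)\ge1 .$$

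Next let $x=e_n$. A nonzero block $j\ge1$ of $A^te_n$ requires $\langle t+j\rangle=2k-1$. Its contribution to $\mu^2K_\Theta e_n$ has exponent at least
$$2+2\langle t\rangle+(2\langle j\rangle+1)-4k\ge1 .$$
Block $0$ contributes $\mu^{2-4k}\sum_tF_tH_t$. By (11), we conclude that
$$\mu^2K_\Theta=(-1)^k\gamma(\Theta)e_n^\top+O(\mu). \tag{12}$$

*(v) The closed loop:* Since $A$ is nilpotent,
$$\det(zI-A-BK_\Theta\Theta^\top)=z^n\det\Big(I_m-\sum_{t=1}^Lz^{-t}K_\Theta\Theta^\top M_t\Big).$$
By (7) and (12),
$$K_\Theta\Theta^\top M_t=(-1)^k\gamma(\Theta)(\Theta e_n)^\top G_t+O(\mu).$$
Expanding the determinant shows that dropping these errors changes its coefficients by $O(\mu)$. The identity $\det(I-ab^\top)=1-b^\top a$ then gives (6). ∎

**Lemma 3 (Reachability and Data).** *Let $(A,B)$ be rational with $A$ strictly upper triangular, define $\Phi$ by (1), and let $\delta>0$ be rational. In polynomial time, one can perturb $A$ and $B$ by at most $1$ in norm so that $A$ stays nilpotent, the pair becomes reachable, and $\Phi$ changes by at most $\delta$ everywhere. One can also construct data for the new pair as in Assumption 1.*

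*Proof.* Take $\eta\in(0,1)$ smaller than the modulus of every nonzero entry of $A$ and $B$. Add $\eta$ to $B_{n1}$ and to each superdiagonal entry of $A$. These entries are now nonzero. By triangularity, the vectors $A^tBe_1$, $0\le t<n$, form a basis.

The matrices $A^t$ and $M_t$ change by $O(\eta)$ and vanish for $t>n$. Formula (8) holds for both plants, and the inverse in it has norm at most one. Hence $K_\Theta$ changes by $O(\eta)$. By (4), a value of $\eta$ with polynomial bit length suffices.

To obtain the data, start from $x_0=0$. In each input channel in turn, apply a unit impulse followed by $n$ zero inputs. The pairs $(x_t,u_t)$ include every $(0,e_i)$ and every $(A^tBe_1,0)$ with $0\le t<n$. They therefore span $\mathbb R^{n+m}$. ∎

These lemmas reduce Theorem 2 to a choice of $G^\pm$ and $h$.

*Proof of Theorem 2.* Write $v=v(\Theta)$. Using a small parameter $\beta$, we will arrange that
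$$G_1\gamma=P(v)e_1+O(\beta),\qquad G_t\gamma=O(\beta)\quad(t\ge2). \tag{13}$$
All entries not specified below are zero.

*(i) Branching programs:* Use inputs $0,1,\ldots,J$, and make the following choices.

- Column $0$ of $G_0^+$ is $e_1$, and column $0$ of $G_1^+$ is $\beta e_1$.
- For each edge $j$, column $j$ of $G^+_{s(j)}$ is $e_1$.
- For each edge $j$, column $j$ of $G^-_{t(j)}$ is $\beta^{2+t(j)^2-s(j)^2}\hat a_j$.
- We set $h_t:=\beta^{t^2-2k}\sum_{j:\,t\to V}\hat a_j$.

Here $j:t\to s$ ranges over the edges from $t$ to $s$. We have
$$G_t^-(G_s^+)^\top=\beta^{2+t^2-s^2}\sum_{j:\,t\to s}\hat a_je_1^\top .$$
A term of (5) thus selects edges $t_a\to s_a$ for $1\le a<k$ and a final edge $\tau_k\to V$. By (2), it contains the product of their $k$ linear forms.

These edges need not form a path, but the powers of $\beta$ penalize every mismatch. Indeed,
$$t_a^2-s_a^2=\tau_a^2-\tau_{a+1}^2+2(\tau_a-t_a)(s_a-t_a).$$
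Apart from the factor $G_{s_0}^+$, the exponent of $\beta$ therefore telescopes to
$$s_0^2-2+2\sum_{a=1}^{k-1}(\tau_a-t_a)(s_a-t_a). \tag{14}$$
Every summand is a nonnegative integer.

For the component $\gamma_0$, the choice $s_0=0$ is excluded by $\tau_1\ge t_1\ge1$. Thus $s_0=1$, and $G_1^+$ supplies one more factor $\beta$. The total exponent is nonnegative, and it vanishes exactly when $\tau_a=t_a$ for all $a<k$. This says that the edges form a path from $1$ to $V$. Hence $\gamma_0=P(v)+O(\beta)$.

For an edge $j$, (14) gives $\gamma_j=O(\beta^{s(j)^2-2})$. Since $s(j)\ge2$, we obtain
$$G_0^+\gamma=\gamma_0e_1,\qquad G_s^+\gamma=O(\beta)\quad(s\ge1),\qquad G_t^-\gamma=O(\beta^{t^2})\quad(t\ge1).$$
This proves (13).

*(ii) Power sums:* We use delays that contain no nontrivial averages, obtained by convexity as in Behrend's construction [14]. Put $o_j:=j+(kJ+1)j^2$ for $0\le j\le J$.

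Suppose that $o_{j_1}+\cdots+o_{j_k}=ko_j$. The integer $\sum_aj_a-kj$ has modulus at most $kJ$ and is divisible by $kJ+1$, so it vanishes. Then $\sum_aj_a^2=kj^2$ as well. Hence $\sum_a(j_a-j)^2=0$, and all $j_a$ equal $j$.

Take $m=1$ and $V=ko_J$. For $1\le j\le J$, set
$$G_0^+=e_1,\qquad G_{o_j}^+=\beta\hat a_j,\qquad G_1^-=\beta e_1,\qquad h_{ko_j-k+1}=\beta^{1-2k}w_je_1 .$$
In a nonzero term of (5), every $t_a$ is $1$, so $\tau_k=\sum_{a=0}^{k-1}s_a-k+1$. It follows that $\sum_as_a=ko_j$ for some $j\ge1$, which forces $s_a=o_j$ for all $a$. This choice satisfies $\tau_a\ge t_a$ and contributes $w_j(a_j^\top v)^k$. Thus $\gamma=P(v)$, and (13) holds.

*(iii) Choice of parameters:* By (6) and (13), the closed-loop characteristic polynomial is
$$z^{n-1}\big(z-(-1)^k\Theta_{1n}P(v)\big)+O(\beta)+O(\mu). \tag{15}$$
The dimension $n$ does not depend on $\beta$ or $\mu$, and the constant in $O(\beta)$ does not depend on $\mu$. Choose first $\beta$ and then $\mu$. Applying (4) to companion matrices shows that polynomial bit lengths give (3) with error $\delta/2$. Now apply Lemma 3 with tolerance $\delta/2$.

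Finally, Lemma 1 and homogeneity give $\max_\Theta|\Theta_{1n}P(v(\Theta))|=\|P\|$. ∎

*Proof of Theorem 1.* *(i) Exponential gap:* We reduce from deciding whether a graph on $d$ vertices has a clique of size $w$, where $3\le w\le d$. We may assume that $d$ is large. Let
$$q(v):=2\sum_{\{i,j\}\text{ an edge}}v_i^2v_j^2 .$$
The Motzkin–Straus theorem [15] states that $\|q\|=1-1/\omega$, where $\omega$ is the clique number. Let $\theta\in(0,1)$ be the midpoint of $1-1/(w-1)$ and $1-1/w$. Then
$$\|q/\theta\|\ge1+\frac1{2d^2}\ \text{ if }\omega\ge w,\qquad \|q/\theta\|\le1-\frac1{2d^2}\ \text{ otherwise}. \tag{16}$$

Put $g:=d^{\lceil4/\varepsilon\rceil}$, $l:=2d^2(g+1)$, and $P:=(q/\theta)^l$. Then $\|P\|\ge2^{g+1}$ in the first case, and $\|P\|\le2^{-g-1}$ in the second.

The form $q/\theta$ has a branching program with one path of length four for each edge of the graph. Joining $l$ copies in series gives a program for $P$ with $k=4l$ and $V\le2ld^2$. Theorem 2 with $\delta=2^{-g-1}$ produces a plant with $\Phi^\star\ge2^g$ or $\Phi^\star\le2^{-g}$, respectively.

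The dimension is at most a constant times $d^7g^2$. Hence $n\le d^8g^2\le g^{2+2\varepsilon}$, which implies $n^{1/2-\varepsilon}\le g$.

*(ii) Single input:* Lemma 4 in the Appendix converts a 3-CNF formula of large length $\ell$ into a power sum $P$. It has $\|P\|\ge1/2$ if the formula is satisfiable, and $\|P\|\le2/\ell$ otherwise.

Apply Theorem 2 to $\lfloor\sqrt\ell\rfloor P$ with $\delta=1/\ell$. We obtain $\Phi^\star\ge\ell^{1/3}$ or $\Phi^\star\le\ell^{-1/3}$, respectively. Since $n\le\ell^C$ for an absolute constant $C$, we can take $c=1/(3C)$. ∎

The theorem limits both the attacker and the defender.

**Corollary 1 (Search and Certification).** *Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1/2)$.*

1. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs a rational $\Theta\in\mathrm O(n)$ with $\Phi(\Theta)\ge1$ on every instance with $\Phi^\star\ge2^{n^{1/2-\varepsilon}}$.*
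2. *Unless $\mathrm{NP}=\mathrm{coNP}$, no sound system of polynomial-size, efficiently checkable certificates for $\Phi^\star<1$ covers every instance with $\Phi^\star\le2^{-n^{1/2-\varepsilon}}$.*

*Proof.* Use the instances from part (i) above. By (3), a destabilizing $\Theta$ satisfies $|P(v(\Theta))|\ge1/2$. This inequality can be checked in polynomial time, and it is impossible if the graph has no clique of size $w$. An algorithm as in the first claim would thus decide the clique problem. Certificates as in the second claim would certify the absence of such a clique. ∎

**Remark 2 (Nominal Behavior).** All open-loop poles of the constructed plants are zero, and (3) gives $\Phi(I)\le\delta$. Thus both the open loop and the unattacked closed loop have all their poles near the origin, whether or not a destabilizing attack exists.

## IV. Dependence on the Weight and the Scaling

### A. Uniform Weights

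The hardness comes from the dependence of $K_\Theta$ on $\Theta$. For a uniform weight, $Y=Q$, so $K_\Theta$ is always the nominal gain $K$. We can then eliminate $\Theta$ by comparing real and imaginary parts of eigenvectors, as in the theory of the real stability radius [10].

**Proposition 1 (Tractable Case).** *Let Assumption 1 hold with $Q$ a multiple of $I$. Given $A$, $BK$, and $\alpha\ge0$, one can decide whether $\Phi^\star\ge\alpha$ using a number of arithmetic operations and comparisons polynomial in $n$.*

*Proof.* A number $\lambda\in\mathbb C$ is an eigenvalue of $A+BK\Theta^\top$ if and only if some unit vector $w\in\mathbb C^n$ satisfies $a=\Theta b$, where
$$a:=(\lambda I-A^\top)w,\qquad b:=(BK)^\top w .$$
A real orthogonal matrix with this property exists exactly when $(\operatorname{Re}a,\operatorname{Im}a)$ and $(\operatorname{Re}b,\operatorname{Im}b)$ have the same Gram matrix. Hence $\Phi^\star\ge\alpha$ if and only if the system
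$$w^*w=1,\qquad a^*a=b^*b,\qquad a^\top a=b^\top b,\qquad|\lambda|^2\ge\alpha^2$$
has a solution. It consists of five real conditions. Each has degree at most two in the $2n$ real coordinates of $w$, and degree at most two in the two real coordinates of $\lambda$.

Basu, Pasechnik, and Roy [16, Theorem 1.3] treat sets defined by a fixed number of equations and weak inequalities that are quadratic in one group of variables and have bounded degree in a fixed number of further variables. They compute the Betti numbers of such a set, and so decide its emptiness, in polynomially many arithmetic operations and comparisons. ∎

### B. Plants of Polynomial Norm

The plants in Theorem 1 have entries of polynomial bit length, but these entries can be exponentially large. The decision problem remains hard without such large entries.

**Proposition 2 (Polynomial Norms).** *Let Assumption 1 hold with $Q=\operatorname{diag}(2,1,\ldots,1)$. Deciding whether $\Phi^\star\ge1$ is NP-hard for reachable single-input plants with $A$ nilpotent and with $\|A\|$ and $\|B\|$ bounded by a fixed polynomial in $n$.*

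*Proof.* The form $q/\theta$ in (16) is a power sum of degree four, because
$$12x^2y^2=(x+y)^4+(x-y)^4-2x^4-2y^4 .$$
Apply the construction for power sums. For $k=4$ and $m=1$, the proof of Lemma 2 involves only products of bounded length and a geometric tail. Its constants are therefore polynomial in $n$ and in the largest entry of $G^\pm$ and $h$.

Consequently, inverse-polynomial values of $\beta$ and $\mu$ make the sum of the absolute coefficient errors in (15) at most $\Delta:=1/(4d^2)$. All scaling exponents are bounded, so $A$ and $B$ have polynomial norms.

If there is no clique of size $w$, the moduli of the nonleading coefficients sum to at most $1-\Delta$ for every $\Theta$. Hence $\Phi^\star\le(1-\Delta)^{1/n}$.

Otherwise, Lemma 1 gives a $\Theta$ with $\Theta_{1n}q(v(\Theta))/\theta\ge1+2\Delta$. The monic polynomial (15) is then nonpositive at $z=1+\Delta$, so $\Phi^\star\ge1+\Delta$. Lemma 3 supplies reachability and data while keeping the two cases on opposite sides of $1$. ∎

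## V. An Example for Ascent Methods

Theorem 2 also gives a limitation that needs no complexity assumption. It applies to every continuous ascent path, including trajectories of the gradient flow of $\Phi$.

**Proposition 3 (Failure of Continuous Ascent).** *Under Assumptions 1 and 2, for each even $d\ge2$ there is a plant with $n=O(d^3)$ and $\Phi^\star\ge9.9$ that has the following property. With probability at least $1-2^{2-d}$ over a Haar-random $\Theta_0$, every continuous path from $\Theta_0$ along which $\Phi$ is nondecreasing stays in $\{\Phi<0.6\}$.*

*Proof.* Consider the form
$$P(v):=10\prod_{i=1}^d\big(\sqrt d\,v_i\big)\cdot\Big(\frac{v_1+\cdots+v_d}{\sqrt d}\Big)^{6d}.$$
It is a rational multiple of a product of $7d$ rational linear forms. It thus has a branching program with $7d+1$ vertices, which fixes $n=O(d^3)$ independently of $\delta$.

The AM–GM and Cauchy–Schwarz inequalities give $\|P\|=10$. If $|v|\le1$ and $v$ has entries of both signs, then $|\sum_iv_i|\le\sqrt{d-1}$. In that case,
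$$|P(v)|\le10(1-1/d)^{3d}<0.5 .$$

Let $f(\Theta):=\Theta_{1n}P(v(\Theta))$. By Lemma 1, this polynomial does not vanish identically on either component of $\mathrm O(n)$, so it is nonzero almost surely. Choose a rational $\delta\in(0,0.1]$ with $\Pr(|f(\Theta_0)|\le2\delta)\le2^{1-d}$, and apply Theorem 2.

Haar measure is invariant under right multiplication by diagonal sign matrices, so the sign pattern of $v(\Theta_0)$ is uniform. With probability at least $1-2^{2-d}$, the signs are therefore mixed and $|f(\Theta_0)|>2\delta$.

In this event, $\Phi>\delta$ along any ascent path. By (3), $f$ never vanishes on the path, so no entry of $v$ changes sign. Hence $\Phi<0.5+\delta\le0.6$ throughout. ∎

## VI. Conclusion

We have studied orthogonal data poisoning of exact LQR design from noise-free data. For efficiently computable nonuniform diagonal weights, unless $\mathrm P=\mathrm{NP}$, no efficient optimizer can guarantee to find a destabilizing attack, even when the optimal spectral radius is at least $2^{n^{1/2-\varepsilon}}$. For uniform weights and a given nominal gain, the global threshold problem has polynomial arithmetic complexity.

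The lower bounds are worst-case statements in growing dimension, so they leave room for gradient methods to work well on small or typical plants. We have not determined whether the exponent $1/2-\varepsilon$ is optimal, or whether a superpolynomial gap between stable and unstable instances is hard with one input.

## Appendix

This appendix proves the hardness statement for power sums used in Theorem 1.

We use the PCP theorem [17] with error reduction by walks on expanders [18], in the following standard form. From a 3-CNF formula of length $\ell$, one can construct in polynomial time a list of Boolean constraints, each given by its truth table on $O(\log\ell)$ variables. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise, every assignment satisfies a fraction of at most $1/\ell$.

**Lemma 4.** *For all sufficiently large $\ell$, a 3-CNF formula of length $\ell$ can be converted in polynomial time into a power sum $P$ such that $\|P\|\ge1/2$ if the formula is satisfiable, and $\|P\|\le2/\ell$ otherwise.*

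*Proof.* Let $f(x)$ be the fraction of constraints satisfied by $x\in\{\pm1\}^{d-1}$. Let $\varphi(\vartheta)$ be the expectation of $f$ when the $x_i$ are independent with means $\cos\vartheta_i$. Then $0\le\varphi\le\max f$, and the upper bound is attained at some $\vartheta^\star\in\{0,\pi\}^{d-1}$.

Expanding each constraint and converting products of cosines into sums gives
$$\varphi(\vartheta)=\sum_bc_b\cos(b^\top\vartheta),\qquad b\in\{0,\pm1\}^{d-1}.$$
There are polynomially many terms, and their rational coefficients are polynomially bounded and efficiently computable. Choose a polynomially bounded integer $W\ge\ell d\max\{1,\sum_b|c_b|\}$, and put $k:=W^3$. For $v=(v_1,v')\in\mathbb R^d$, define
$$P(v):=\sum_bc_b\operatorname{Re}\big(v_1+\mathrm i\,b^\top v'/W\big)^k .$$
Each summand is a rational form of degree $k$ in the two quantities $v_1$ and $b^\top v'$. Solving a Vandermonde system expresses it through the powers $(v_1+jb^\top v')^k$, $0\le j\le k$. Thus $P$ is a power sum of polynomial size.

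Let $|v|=1$, and put $\chi:=2d/W^2\le1/4$. If $|v_1|<1/2$, each complex number raised to the power $k$ has squared modulus at most $3/8$. Hence $|P(v)|\le W(2/3)^k\le1/\ell$.

Suppose instead that $|v_1|\ge1/2$. Put $a:=b^\top v'/(Wv_1)$ and $y:=k|v'|^2$. Then $ka^2/2\le\chi y$ and $|v_1|^k\le e^{-y/2}$. Since $|1+\mathrm ia-e^{\mathrm ia}|\le a^2/2$,
$$|v_1|^k\,\big|(1+\mathrm ia)^k-e^{\mathrm ika}\big|\le e^{-y/2}\,\frac{ka^2}{2}\,e^{ka^2/2}\le\chi ye^{-y/4}\le2\chi .$$
Summing over $b$ gives
$$\Big|P(v)-v_1^k\,\varphi\Big(\frac{kv'}{Wv_1}\Big)\Big|\le2\chi\sum_b|c_b|\le\frac1\ell .$$
If the formula is unsatisfiable, the two cases give $\|P\|\le2/\ell$.

If it is satisfiable, take the unit vector with $v_1>0$ and $v'/v_1=W\vartheta^\star/k$. Then
$$v_1^k=\Big(1+\frac{W^2|\vartheta^\star|^2}{k^2}\Big)^{-k/2}\ge1-\frac{\pi^2d}{2W}\ge1-\frac5\ell .$$
In particular, $v_1\ge1/2$, and therefore $P(v)\ge1-6/\ell\ge1/2$. ∎
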